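# Extinction of the Fittest under Conjugate Natural Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the replicator equation, the fittest of $N$ hypotheses always takes over. Fisher-Rao natural gradient descent (FR-NGD) is the best approximation of this equation on a parametric family. We ask how far the family can be compressed before the guarantee is lost. For tame families, which include semialgebraic models, exponential families, Boltzmann machines and standard smooth softmax networks, we prove that no compression is possible. On every tame family of dimension $d<N-1$, FR-NGD misses the optimum for an open set of losses and initial values. If the family has no built-in ties, then $N-d-1$ hypotheses can die out exponentially fast, however much fitter they are than the winner, and this count is sharp. As a consequence, the FR-NGD approximation of Bayesian inference can discard the true hypothesis in a well-specified coin-tossing problem.

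**Keywords:** natural selection · replicator equation · natural gradient · global convergence · o-minimal geometry · Bayesian consistency

## 1 Introduction

Selection finds the fittest. Give each hypothesis $h\in\mathcal H=\{1,\dots,N\}$ a loss $L_h$, and let a distribution $\rho$ of full support evolve by the replicator equation

$$\dot\rho(h)=\rho(h)\,[\bar L-L_h],\qquad \bar L=\sum_h\rho(h)L_h .$$

Then $\rho_t(h)\propto\rho_0(h)e^{-tL_h}$, so the population concentrates on the minimizers of $L$.

Tracking $N$ frequencies is impractical when $N$ is large. Raab, de Alfaro and Liu (2022) propose to evolve a parametric distribution $\rho(\cdot\,;\theta)$ by FR-NGD instead. They prove that, at each instant, this is the least-squares fit to the replicator equation, and they name the correspondence *conjugate natural selection*. Their theorem holds for every family. It therefore raises a design question: **how small can a family be if the fittest hypothesis is still to win, for almost every loss and almost every start?**

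There are reasons to expect a small answer. Only the $N$ point masses need to be approximated, and two parameters suffice for that. The familiar failure of product distributions is a fitness valley between the resident type and the optimum. With four parameters, the closure of a family can contain every mixture of two point masses, so that no such valley remains.

**Our main result is that a tame family needs all $N-1$ dimensions** (Theorem 1 and Corollary 1). A family of smaller dimension $d$ that can approach a point mass has a stable regime in which at most $d+1$ leading hypotheses compete on their own merits. Any other hypothesis can be made the fittest, by any margin, and still die out. In families without ties, this can happen to all the others at once (Corollary 2). Section 4 draws the consequence for Bayesian inference.

### 1.1 Related Work

The least-squares description of the natural gradient also appears in reinforcement learning (Kakade, 2001), where our setting is a bandit. Agarwal et al. (2021) prove global convergence for tabular policies, and bounds involving an approximation error for restricted ones.

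The closest negative results concern log-linear families. Chen et al. (2019) construct features with many local optima. Mei et al. (2023) characterize when a natural policy gradient update converges globally, and give an example in which it fails. Their update regresses with fixed uniform weights, whereas FR-NGD uses the current distribution. We know of no earlier dimension bound for FR-NGD that covers general nonlinear families.

The two- and four-parameter families above come from cyclic polytopes; see Ay et al. (2013) and Montúfar et al. (2015). Caramanis et al. (2023) construct small, efficiently optimizable families for losses with known linear structure. Our result shows that, for FR-NGD, a guarantee from almost every start requires some restriction on the losses.

Two known obstructions are related to ours. Kuiper (1970) shows that a closed smooth $d$-manifold on which generic linear functions have no spurious local minima spans at most $d(d+3)/2$ dimensions. Our families need not be closed manifolds, and our traps need not be local minima. Yarotsky (2024) shows that underparameterized Pfaffian models learn almost no regression targets, because the closure of their image is a null set. Here there are only $N$ targets, and the closure may contain them all.

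Our proof uses logarithmic limit sets (Bergman, 1971; Alessandrini, 2013). Lemma 3 is a variant of the asymptotic Sard theorem of Kurdyka et al. (2000). That a strongly weighted regression fits its heaviest points first is the idea behind layered least squares (Vavasis and Ye, 1996).

## 2 Preliminaries

We fix notation in Section 2.1, recall conjugate natural selection in Section 2.2, and define tame families in Section 2.3.

### 2.1 Setting

A *family* is a $C^2$ map $\theta\mapsto\rho(\cdot\,;\theta)$ from a nonempty open set $\Theta\subseteq\mathbb R^n$ to the distributions of full support on $\mathcal H$. Parameters may be redundant. It is convenient to let the population have a total size $e^c$, so that a *state* is a pair $\xi=(\theta,c)$.

| Symbol | Meaning |
|---|---|
| $\mathcal M,\ d$ | the image of the family and its dimension, $d\le n$ |
| $\mathcal I(\theta)$ | the Fisher matrix, that is, the covariance of the scores $\partial_i\log\rho$ |
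| $x=\log\rho(\cdot\,;\theta)+c\mathbf 1$ | the vector of log-abundances |
| $y_h=e^{x_h}$ | the abundance of $h$ |
| $X\subseteq\mathbb R^N$ | the set of all attainable $x$ |
| $V_\xi$ | the image of $Dx(\xi)$, spanned by $\mathbf 1$ and the scores |
| $v_B$ | the restriction of $v\in\mathbb R^N$ to $B\subseteq\mathcal H$ |

Norms are Euclidean. A *cone* is a set closed under multiplication by positive scalars; it need not be convex.

### 2.2 Conjugate Natural Selection

**Definition 1.** A *trajectory* of FR-NGD is a locally absolutely continuous curve $\theta:[0,T)\to\Theta$, with $0<T\le\infty$, such that $\mathcal I(\theta)\dot\theta=-\nabla_\theta\bar L$ for almost every $t$.

The Moore-Penrose update gives a trajectory from each point near which $\mathcal I$ has constant rank. These points form an open dense set. Our bounds apply to every trajectory for as long as it exists. Along a trajectory we let $\dot c=-\bar L$.

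**Lemma 1** (Least Squares; Raab et al., 2022). *For almost every $t$ and every $v\in V_{\xi(t)}$,*

$$\sum_h y_h(\dot x_h+L_h)^2\ \le\ \sum_h y_h(v_h+L_h)^2. \tag{1}$$

*Proof.* The velocity $\dot x=\sum_i\dot\theta_i\,\partial_i\log\rho-\bar L\mathbf 1$ lies in $V_\xi$. The residual $\dot x+L$ has mean zero under $\rho$. Its $\rho$-weighted inner product with $\partial_i\log\rho$ is $(\mathcal I\dot\theta)_i+\partial_i\bar L=0$. These are the normal equations for (1). ∎

The lemma also holds for bounded time-dependent losses. It is the only property of FR-NGD that our main proof uses.

**Definition 2.** A family is *reliable* if, for Lebesgue-almost every $(\theta_0,L)\in\Theta\times\mathbb R^N$, some trajectory from $\theta_0$ has $\inf_t\bar L=\min_hL_h$.

### 2.3 Tame Families

Fix an o-minimal structure on the real field that contains the exponential function, and call its sets and maps *definable* (van den Dries, 1998). Every finite formula built from arithmetic, roots, $\exp$ and $\log$ is definable in such a structure (Wilkie, 1996). Appendix A.1 lists the facts we need.

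**Definition 3.** A family is *tame* if it is definable and $X$ is at finite Hausdorff distance from a closed cone $\Gamma$.

We fix $R$ so that each point of $X$ is within $R$ of $\Gamma$, and conversely. The cone $\Gamma$ describes the family at low temperature. For many models it is obtained by replacing each log-sum-exp with a maximum.

**Definition 4.** Distinct hypotheses $h,h'$ are *tied* if $\gamma_h=\gamma_{h'}$ on a nonempty relatively open subset of $\Gamma$. A tame family with no tied pair is *tie-free*.

Section 3.1 verifies these conditions for standard models.

## 3 Extinction of the Fittest

If the closure of $\mathcal M$ contains no point mass, then FR-NGD fails on every loss with a unique minimizer. Our main theorem treats the remaining families.

**Theorem 1** (**Extinction of the Fittest; Main Result**). *Consider a tame family with $d<N-1$ whose closure contains a point mass. There are a set $B\subset\mathcal H$ with $|B|\le d+1$, a hypothesis $b^\star\in B$, a vector $w\in\mathbb R^B$ and a rate $\varepsilon>0$ with the following property.*

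*Let $J\subseteq\mathcal H\setminus B$ be nonempty and contain no tied pair, and let $A,\eta>0$. Then there are $K>0$ and a nonempty open set $U\subseteq\Theta$ such that, for every loss with*

$$|L_B+w|<\varepsilon/4,\qquad |L_h|<A\ \ (h\in J),\qquad K<L_h<K+1\ \ (h\notin B\cup J), \tag{2}$$

*every trajectory starting in $U$ satisfies*

$$\rho_t(b^\star)\ \ge\ 1-\eta e^{-\varepsilon t}\qquad\text{for all }t.$$

Since $A$ is arbitrary, the members of $J$ may be fitter than $b^\star$ by any margin. A single hypothesis outside $B$ is always an admissible $J$.

The proof is in Appendix A.3. We take $B$ to be a largest set of hypotheses whose abundances can vary independently while dominating all others. The least-squares fit lets these leaders follow the replicator equation almost exactly. The other hypotheses are carried along, much as in genetic hitchhiking (Maynard Smith and Haigh, 1974).

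To catch up, a hypothesis must cross a window of abundances below the leaders. Because $B$ is maximal, it cannot cross alone and must bring a tied companion. The large loss $K$ on the companions then pushes the whole group back.

**Corollary 1** (No Compression). *The least dimension of a reliable tame family is exactly $N-1$.*

*Proof.* The full softmax family is tame, and on it FR-NGD is the replicator equation.

Now let $d<N-1$. We may assume that the closure contains a point mass. Apply Theorem 1 with $J=\{j\}$, $A=|w|+\varepsilon+1$ and $\eta=1/2$. The losses in (2) with $L_j<1-A$ form a nonempty open set, and $j$ is their unique minimizer. Every trajectory from $U$ keeps $\rho_t(j)\le1/2$. ∎

**Corollary 2** (Mass Extinction). *Consider a tie-free family with $d<N-1$, and let $\eta\in(0,1)$. There are nonempty open sets of losses in $(0,1)^N$ and of initial values for which at least $N-d-1$ hypotheses have loss below $\eta$, yet $\bar L>1-\eta$ along every trajectory. The total frequency of these hypotheses decays exponentially.*

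*Proof.* The cone $\Gamma$ contains a point with distinct coordinates. Scaling that point shows that the closure of $\mathcal M$ contains a point mass.

Apply Theorem 1 with $J=\mathcal H\setminus B$ and tolerance $\eta/2$, and restrict the losses on $J$ to $(-A,1-A)$. Replace $L$ by $(L+A)/(A+|w|+\varepsilon)$, which only rescales time. As $A\to\infty$, the new losses tend to $0$ on $J$ and to $1$ on $B$. ∎

The count in Corollary 2 cannot be increased.

**Theorem 2** (Sharpness). *For each $1\le d<N-1$ there is a tie-free exponential family of dimension $d$ with the following property. For every loss and almost every start, at most $N-d-1$ hypotheses have loss below $\lim_{t\to\infty}\bar L$.*

We prove Theorem 2 in Appendix A.4.

### 3.1 Applications

**Proposition 1** (Standard Models). *A definable family is tame in each of the following cases.*

*(a) The set $\mathcal M$ is semialgebraic.*

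*(b) It is an exponential family with finitely many hidden states: $\rho(h;\theta)\propto\sum_u q(h,u)e^{\theta\cdot\phi(h,u)}$, with $q>0$ and $\Theta=\mathbb R^n$.*

*(c) It is autoregressive: $\mathcal H$ consists of the strings of length $m$ over a finite alphabet,*

$$\rho(h;\theta)=\prod_{i=1}^m\operatorname{softmax}\big(f(\theta,h_{<i})\big)_{h_i},$$

*and the set of logit tables $\{f(\theta,\cdot):\theta\in\Theta\}$ is a cone.*

*A tame family is tie-free in each of the following cases.*

*(d) For some $g\in\mathbb R^N$ with distinct coordinates, $\mathcal M$ is closed under reweighting by $e^{\beta g}$ for all real $\beta$.*

*(e) It is as in (c), $\Theta$ is connected, and the functions $f_a(\cdot,u)-f_{a_0}(\cdot,u)$ are analytic and linearly independent. Here $u$ ranges over prefixes, and $a$ over the symbols other than a fixed $a_0$.*

The proof is in Appendix A.5. Cases (b) and (d) cover exponential families with distinct feature vectors, mixtures of product distributions, and Boltzmann machines with visible biases. Case (c) covers networks built from smooth definable layers, such as tanh, softplus and attention, followed by a freely trainable affine output layer. Corollary 1 applies to any such network with fewer than $N-1$ parameters.

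**The limit need not be a local minimum.** Take $\rho(h)\propto\exp\sum_{i=1}^4\theta_ih^i$ with $N\ge6$. Letting $\beta\to\infty$ in the exponent $-\beta(h-j)^2(h-j')^2+\alpha h$ shows that the closure contains every edge of the simplex. From any suboptimal point mass, an edge leads straight downhill to the optimum. Nevertheless, by Corollary 2, FR-NGD can fix a hypothesis that is worse than $N-5$ others.

### 3.2 Limitations

We treat finite hypothesis spaces and exact, undamped updates in continuous time. We give no lower bound on the size of the failing sets. For families with ties, we do not claim the full count $N-d-1$. We also leave open whether Corollary 1 holds for definable families that are not tame.

The freedom to choose the start is essential.

**Remark 1** (A prescribed start can succeed). On $\mathcal H=\{\pm1\}^2$, the family $\rho\propto e^{\theta_1h_1+\theta_2h_2}$ has $d=2<N-1$. From $\theta=0$ it finds the optimum of almost every loss.

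*Proof.* Up to a constant, $-L=\alpha h_1+\beta h_2+\chi h_1h_2$. After relabeling, almost every loss has $\alpha>|\beta|$, $\chi>0$ and $\beta+\chi\ne0$. Its optimum is $(1,\operatorname{sign}(\beta+\chi))$. The flow is

$$\dot\theta_1=\alpha+\chi\tanh\theta_2,\qquad \dot\theta_2=\beta+\chi\tanh\theta_1 .$$

It preserves the region $\theta_1\ge|\theta_2|$, where $\dot\theta_1+\dot\theta_2\ge\alpha+\beta>0$. Hence $\theta_1\to\infty$ and $\dot\theta_2\to\beta+\chi$. ∎

## 4 Inconsistent Bayesian Inference

Now let each hypothesis be a predictive model. When the loss is the surprisal of the current observation, the replicator equation is Bayes's rule. Raab et al. (2022) accordingly approximate Bayesian inference by FR-NGD, taking $L_h$ to be the Kullback-Leibler divergence $D(\text{truth}\,\|\,h)$.

With finitely many distinct models, one of them true, exact inference is consistent from every prior of full support. **Tame approximations of dimension below $N-1$ lose this property.**

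**Theorem 3** (Discarding the Truth). *Under the assumptions of Theorem 1, the hypotheses can be assigned distinct coins, one of which, $j$, is the true coin, so that the following hold for every $\eta>0$.*

*(a) FR-NGD on the divergence satisfies $\rho_t(j)\le\eta e^{-\varepsilon t}$ for all $t$, from a nonempty open set of priors $\theta_0$.*

*(b) Suppose that the family is tie-free, and that FR-NGD is driven by the surprisals of independent tosses, one per unit of time. Then the conclusion of (a) holds with probability at least $1-\eta$.*

We prove Theorem 3 in Appendix A.6.

## 5 Conclusion

FR-NGD is the best imitation of natural selection at each instant, but on a tame family it inherits survival of the fittest only at full dimension. In the absence of ties, a family of dimension $d$ can remain insensitive to the fitness of all but $d+1$ hypotheses. The cause is the least-squares fit itself, which weights each hypothesis by its current abundance. A global guarantee for a compressed tame family must therefore restrict the losses, restrict the start, or change the update.

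## A Deferred Proofs

Section A.1 proves two general lemmas. Section A.2 constructs the leaders and the window below them, and Section A.3 shows that no trajectory crosses that window. Sections A.4–A.6 prove the remaining results.

### A.1 Two Lemmas on Definable Sets

We use the following standard facts (van den Dries, 1998).

- Sets described by first-order formulas in definable data are definable. Definable maps do not increase dimension.
- A nonempty definable set $Y$ satisfies $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$.
- A definable subset of $\mathbb R^k$ with empty interior has dimension below $k$ and is nowhere dense. The boundary of any definable subset is such a set.
- A definable surjection has a definable section.
- A definable map on an open subset of $\mathbb R^k$ is $C^1$ outside a relatively closed definable set of dimension below $k$.

For definable $Y$, let $Y_\infty$ be the closed definable cone of limits of $a_i/t_i$, where $a_i\in Y$ and $t_i\to\infty$. The set $Y'=\{(a/t,1/t):a\in Y,\ t>0\}$ has dimension at most $\dim Y+1$, and $Y_\infty\times\{0\}\subseteq\operatorname{cl}Y'\setminus Y'$. Therefore

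$$\dim Y_\infty\le\dim Y. \tag{3}$$

For a tame family, $\Gamma=X_\infty$. Thus $\Gamma$ is definable, is invariant under adding multiples of $\mathbf 1$, and has dimension at most $d+1$.

A *tail* is a set $\{a\in C:|a|>r\}$, where $C\subseteq\mathbb R^k\setminus\{0\}$ is a nonempty open cone and $r\ge0$.

**Lemma 2** (Generic Directions). *Let $E\subseteq\mathbb R^k$ be definable. Every tail contains a tail that either lies in $E$ or is disjoint from $E$.*

*Proof.* By (3), $(\partial E)_\infty$ is nowhere dense. Choose a direction of the given tail outside it. A sufficiently narrow round cone about this direction meets $\partial E$ in a bounded set. A far enough tail of that cone is connected and misses $\partial E$. ∎

**Lemma 3** (Cheap Lifts). *Let $\Omega$ be a definable open subset of a Euclidean space. Let $\pi:\Omega\to\mathbb R^k$ and $\sigma:\Omega\to\mathbb R^l$ be definable $C^1$ maps, with $\sigma$ bounded. Every tail contains a tail $D$ with the following property. Whenever $\pi(\xi)\in D$ and $a\in\mathbb R^k$, some vector $\zeta$ satisfies*

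$$D\pi(\xi)\zeta=a,\qquad |\pi(\xi)|\,|D\sigma(\xi)\zeta|^2\le|a|^2. \tag{4}$$

*Proof.* Call $\xi$ bad if (4) has no solution for some $a$. The image of the bad points under $\pi$ is definable. By Lemma 2, it suffices to show that this image contains no tail.

Suppose that it does. Choose a definable map $f$ on that tail such that $\pi(f(p))=p$ and every $f(p)$ is bad. By Lemma 2 we may pass to a smaller tail on which $f$ is $C^1$.

Let $g=\partial_i(\sigma_j\circ f)$. Neither of the two sets $\{p:\pm g(p)>(kl|p|)^{-1/2}\}$ contains a tail. Indeed, a tail contains a segment $I$ parallel to the $i$th axis, together with all its dilates $tI$ for $t\ge1$. Along $tI$, the bounded function $\sigma_j\circ f$ would change by at least a positive constant times $\sqrt t$.

Applying Lemma 2 to these $2kl$ sets in turn gives a tail on which $\|D(\sigma\circ f)(p)\|^2\le1/|p|$. There $\zeta=Df(p)a$ solves (4) at $f(p)$ for every $a$, a contradiction. ∎

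The conclusion holds at *every* point above $D$. This is why we never need to locate a trajectory in parameter space.

### A.2 Construction: Leaders and Window

We work under the assumptions of Theorem 1.

**The leaders.** For nonempty $E\subseteq\mathcal H$, put

$$\operatorname{gap}_E(\gamma)=\min_{h\in E}\gamma_h-\max_{h\notin E}\gamma_h,\qquad P_E=\{\gamma_E:\gamma\in\Gamma,\ \operatorname{gap}_E(\gamma)>0\},$$

where an empty maximum is $-\infty$. Call $E$ *leading* if the definable cone $P_E$ has nonempty interior in $\mathbb R^E$. A leading set has at most $\dim\Gamma\le d+1<N$ elements.

Leading sets exist. If the point mass at $h$ lies in the closure of $\mathcal M$, then some $x\in X$ has $\operatorname{gap}_{\{h\}}(x)>2R$. Hence some $\gamma\in\Gamma$ has a positive gap, and adding constants gives $P_{\{h\}}=\mathbb R$.

Let $B$ be a leading set of largest size. Regard each $P_{B\cup\{j\}}$ as a subset of $\mathbb R^B\times\mathbb R$. By maximality,

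$$Q=\bigcup_{j\notin B}\operatorname{cl}P_{B\cup\{j\}}$$

is a closed, nowhere dense cone.

By Baire's theorem, there is $\delta>0$ such that the definable cone

$$\{\gamma_B:\gamma\in\Gamma,\ \operatorname{gap}_B(\gamma)>\delta|\gamma_B|\}$$

has nonempty interior. Inside it choose a nonempty open cone $C\not\ni0$ on which the coordinates have a fixed strict order. Let $b^\star$ index the largest coordinate and $b$ the smallest.

**The window.** Write $S=\sum_{h\notin B}y_h$. We apply Lemma 3 twice.

First take $\Omega=\{\xi:S<y_b\}$, $\pi=x_B$ and $\sigma=(\sqrt{y_h/y_b})_{h\notin B}$. This gives a tail $D_1$ of an open cone $C_1\subseteq C$.

Next take $\Omega=\Theta\times\mathbb R$, $\pi=(x_B,\log S)$ and $\sigma=(\sqrt{y_h/S})_{h\notin B}$. This gives a tail $D_2$ of an open cone

$$C_2\subseteq\{(a,\alpha):a\in C_1,\ a_b-\delta|a|<\alpha<a_b\}.$$

Choose $(w,s)\in C_2\setminus Q$. Then choose $\varepsilon>0$ so small that:

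- the closed $\varepsilon$-ball about $w$ lies in $C_1$;
- the closed $2\varepsilon$-ball about $(w,s)$ lies in $C_2\setminus Q$;
- $w_b-s\ge2\varepsilon$, and $w_{b^\star}-w_h\ge3\varepsilon$ for all $h\in B\setminus\{b^\star\}$.

Finally, put $\kappa=e^{-2R-1}/(2N)$. Given a clock value $\tau>0$, put $z=\log S-\tau s$. The window is the range $0\le z\le Z$, for a width $Z$ to be chosen later.

**Lemma 4** (Window). *Fix $Z>0$. For all sufficiently large $\tau$, some state satisfies*

$$|x_B-\tau w|<R+1,\qquad z<0. \tag{5}$$

*Moreover, every state with*

$$|x_B-\tau w|\le\varepsilon\tau,\qquad z\le Z \tag{6}$$

*has the following properties. Here $o(1)$ tends to zero as $\tau\to\infty$, uniformly over these states.*

*(i) $y_b=\min_{h\in B}y_h$, $\ S\le e^{Z-\varepsilon\tau}y_b$, and $1-\rho(b^\star)\le(N+e^Z)e^{-\varepsilon\tau}$.*

*(ii) For each $a\in\mathbb R^B$, some $v\in V_\xi$ has $v_B=a$ and*

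$$\sum_{h\notin B}y_h(v_h-a_b)^2\le o(1)\,|a|^2\,y_b .$$

*(iii) If $z\ge0$, then for each $(a,\alpha)\in\mathbb R^B\times\mathbb R$, some $v\in V_\xi$ has $v_B=a$ and*

$$\sum_{h\notin B}y_h(v_h-\alpha)^2\le o(1)\,|(a,\alpha)|^2\,S .$$

*(iv) If $z\ge0$ and $J\subseteq\mathcal H\setminus B$ contains no tied pair, then $\sum_{h\in J}y_h\le(1-\kappa)S$.*

*Proof.* Since $w\in C$, some $\gamma\in\Gamma$ has $\gamma_B=w$ and

$$\max_{h\notin B}\gamma_h<w_b-\delta|w|<s .$$

For large $\tau$, a point of $X$ within $R$ of $\tau\gamma$ satisfies (5).

(i) We have $x_B/\tau\in C_1$, so $b$ indexes the smallest coordinate of $x_B$. Also

$$\log S-x_b\le Z+\tau(s-w_b+\varepsilon)\le Z-\varepsilon\tau,$$

and $x_h-x_{b^\star}\le-\varepsilon\tau$ for $h\in B\setminus\{b^\star\}$. Summing the ratios $y_h/y_{b^\star}$ over $h\ne b^\star$ gives the last claim.

(ii) For large $\tau$ we have $S<y_b$ and $x_B\in D_1$. Take $\zeta$ from the first application of Lemma 3, and let $v=Dx(\xi)\zeta$. Then $v_B=a$ and $D\sigma_h\zeta=\frac12\sigma_h(v_h-a_b)$. By (4), the sum is at most $4|a|^2y_b/|x_B|$. Finally, $|x_B|\ge(|w|-\varepsilon)\tau$ with $|w|>\varepsilon$.

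(iii) The point $(x_B,\log S)/\tau$ is within $\varepsilon+Z/\tau$ of $(w,s)$. So $(x_B,\log S)\in D_2$ for large $\tau$, and its norm grows linearly in $\tau$. The second application of Lemma 3 gives $\zeta$ and $v=Dx(\xi)\zeta$ with $v_B=a$ and $D(\log S)\zeta=\alpha$. Now $D\sigma_h\zeta=\frac12\sigma_h(v_h-\alpha)$, and (4) gives the bound.

(iv) Suppose that the inequality fails. Then

$$\log S-\log(2N)\le\max_{h\in J}x_h\le\log S,$$

while every $h\notin B\cup J$ has

$$x_h<\log(\kappa S)=\log S-\log(2N)-2R-1 .$$

By (i), $\min_Bx-\max_Jx>2R$ for large $\tau$. Hence a point $\gamma\in\Gamma$ within $R$ of $x$ lies in the relatively open set

$$O=\Big\{\gamma\in\Gamma:\ \min_B\gamma>\max_J\gamma>\max_{\mathcal H\setminus(B\cup J)}\gamma\Big\}.$$

Since $J$ contains no tied pair, the points with distinct coordinates on $J$ are dense in $O$. Each such point has $(\gamma_B,\max_J\gamma)\in P_{B\cup\{j\}}$, where $j$ is its maximizer in $J$. By continuity, $(\gamma_B,\max_J\gamma)\in Q$ throughout $O$.

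For our $\gamma$, however, $(\gamma_B,\max_J\gamma)/\tau$ is within $2\varepsilon$ of $(w,s)$ once $\tau$ is large. That ball is disjoint from the cone $Q$, a contradiction. ∎

### A.3 Proof: Extinction of the Fittest

*Proof of Theorem 1.* Take $B,b^\star,w,s,\varepsilon,\kappa$ from Section A.2. Given $J$ and $A$, set

$$K=|s|+\frac{1+A+|s|}{\kappa},\qquad \Lambda=K+1+|s|,\qquad Z=1+\log\Lambda .$$

The losses in (2) form a bounded set, and all estimates below are uniform over it.

Choose a large $\tau_0$. Let $U$ consist of those $\theta$ for which some state $(\theta,c)$ satisfies (5) at $\tau=\tau_0$. This set is open and nonempty. Start a trajectory at such a state, and run the clock $\tau=\tau_0+t$.

We claim that both inequalities in (6) remain strict. They are strict at $t=0$. Suppose that $t_2$ is the first time at which one becomes an equality. Then Lemma 4 applies on $[0,t_2]$.

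**Step 1: the leaders follow the replicator equation.** Take $v$ from Lemma 4(ii) with $a=-L_B$. By (1) and Lemma 4(i), for almost every $t\le t_2$,

$$\begin{aligned}
y_b\,|\dot x_B+L_B|^2&\le\sum_{h\notin B}y_h(v_h+L_h)^2\\
&\le2\sum_{h\notin B}y_h(v_h+L_b)^2+2\sum_{h\notin B}y_h(L_h-L_b)^2=o(1)\,y_b .
\end{aligned}$$

For large $\tau_0$ this gives $|\dot x_B+L_B|\le\varepsilon/4$, and hence $|\dot x_B-w|\le\varepsilon/2$. Therefore

$$|x_B-\tau w|\le R+1+\varepsilon t/2<\varepsilon\tau\qquad\text{on }[0,t_2]. \tag{7}$$

It follows that $z(t_2)=Z$.

**Step 2: the others cannot cross the window.** Let $t_1$ be the last time before $t_2$ with $z=0$, so that $0\le z\le Z$ on $[t_1,t_2]$. For $h\notin B$ put $\ell_h=L_h+s$, and let

$$G=\sum_{h\notin B}\ell_hy_h .$$

We have $|\ell_h|\le\Lambda$. By Lemma 4(iv), the hypotheses outside $B\cup J$ have total abundance at least $\kappa S$. Thus, on $[t_1,t_2]$,

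$$S=\big[\kappa(K-|s|)-(A+|s|)\big]S\ \le\ G\ \le\ \Lambda S. \tag{8}$$

Let $\mu=G/S\in[1,\Lambda]$. Take $v$ from Lemma 4(iii) with $(a,\alpha)=(-L_B,\,s-\mu)$. Its residual vanishes on $B$. Off $B$ it equals $v_h+L_h=(v_h-\alpha)+(\ell_h-\mu)$. By Cauchy-Schwarz,

$$\sum_hy_h(v_h+L_h)^2\le\sum_{h\notin B}y_h(\ell_h-\mu)^2+o(1)S=\sum_{h\notin B}y_h\ell_h^2-\mu^2S+o(1)S .$$

For the actual velocity, $\dot x_h+L_h=(\dot x_h-s)+\ell_h$ off $B$. Expanding and discarding nonnegative terms gives

$$\sum_hy_h(\dot x_h+L_h)^2\ge\sum_{h\notin B}y_h\ell_h^2+2(\dot G-sG).$$

Comparing the two bounds by (1), we obtain, for large $\tau_0$,

$$2(\dot G-sG)\le-(1-o(1))\,S<0$$

almost everywhere on $[t_1,t_2]$. So $e^{-s\tau}G$ decreases there. Since $e^{-s\tau}S=e^z$, inequality (8) yields

$$e^Z\le\big(e^{-s\tau}G\big)(t_2)\le\big(e^{-s\tau}G\big)(t_1)\le\Lambda .$$

This contradicts $e^Z=e\Lambda$.

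Thus (6) holds at all times. Lemma 4(i) completes the proof once $\tau_0$ also satisfies $(N+e^Z)e^{-\varepsilon\tau_0}\le\eta$. ∎

### A.4 Proof: Sharpness

*Proof of Theorem 2.* Let $\mathcal G=\{d,\dots,N\}$. Give $h<d$ the weight $e^{\theta_h}$, give $h\in\mathcal G$ the weight $e^{h\theta_d}$, and normalize. This exponential family has dimension $d$. Its feature vectors are distinct, so it is tie-free.

Let $u(\theta_d)$ be the mean loss conditional on $\mathcal G$. The space $V_\xi$ consists of the vectors that are arbitrary on $\{h<d\}$ and affine in $h$ on $\mathcal G$. So the problem (1) separates:

$$\dot x_h=-L_h\ \ (h<d),\qquad \dot\theta_d=-\frac{u'(\theta_d)}{\operatorname{Var}(h\mid\mathcal G)},\qquad \frac{d}{dt}\log\sum_{h\in\mathcal G}y_h=-u .$$

The regression slope $\dot\theta_d$ is a weighted average of the pairwise slopes of $-L$ on $\mathcal G$. Hence $\dot x$ is bounded, and the trajectory exists for all time.

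Both $\bar L$ and $u$ are nonincreasing; call their limits $\lambda$ and $u_\infty$. We have $\frac d{dt}\log\rho(h)=\bar L-L_h$ for $h<d$, and $\frac d{dt}\log\rho(\mathcal G)=\bar L-u$. Probabilities are bounded above, so $\lambda\le L_h$ for $h<d$ and $\lambda\le u_\infty$. It remains to find two members of $\mathcal G$ with loss at least $u_\infty$.

This is immediate if $L$ is constant on $\mathcal G$. Otherwise $u$ is analytic and nonconstant. Almost every start then has $u'\ne0$, and hence $u>u_\infty$ initially. In particular, some $g\in\mathcal G$ has $L_g>u_\infty$.

Suppose that all other members of $\mathcal G$ have loss below $u_\infty$. Then

$$F(r)=\sum_{h\in\mathcal G}(L_h-u_\infty)\,e^{r(h-g)}$$

is concave. It equals $u(r)-u_\infty$ times a smooth positive function, so it is positive at the initial value of $\theta_d$.

The scalar $\theta_d(t)$ is monotone. If it has a finite limit $r$, then $F(r)=F'(r)=0$, which forces $F\le0$ everywhere. If it diverges, then $u_\infty$ equals $L_d$ or $L_N$, although no member of $\mathcal G$ has loss $u_\infty$. Both cases are impossible. ∎

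### A.5 Proof: Standard Models

*Proof of Proposition 1.* (a) We use two consequences of resolution of singularities (Bierstone and Milman, 1988, Theorem 0.1 and Section 4).

- A compact semialgebraic set is the image of a compact real analytic manifold under an analytic map.
- An analytic function on such a manifold, not identically zero on any component, becomes locally a monomial times a nonvanishing function after pullback by a surjective analytic map from another compact analytic manifold.

Apply the first statement to $\operatorname{cl}\mathcal M$, obtaining a map $\varphi$. Discard the components on which $\prod_h\varphi_h$ vanishes identically, and apply the second statement to this product. Each factor $\varphi_h$ is then locally a monomial times a nonvanishing function.

Cover the manifold by finitely many closed coordinate cubes $\{|u_i|\le1\}$ on which this holds. On the part of a cube where all $\varphi_h$ are positive,

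$$\log\varphi_h=\sum_i\nu_{hi}\log|u_i|+O(1).$$

The sum runs over the variables that occur in some monomial, and their logarithms range over a full nonpositive orthant. The set $\mathcal M$ is dense in the full-support part of its closure. So $\log\mathcal M$ is at finite Hausdorff distance from a finite union of polyhedral cones. Adding $\mathbb R\mathbf 1$ proves the claim.

(b) Put $\gamma_h(\theta)=\max_u\theta\cdot\phi(h,u)$. Modulo $\mathbb R\mathbf 1$, this differs from $\log\rho$ by a bounded vector. The set of all $\gamma(\theta)+c\mathbf 1$ is a cone, and we take $\Gamma$ to be its closure.

(c) The same argument applies with

$$\gamma_h(\theta)=\sum_{i=1}^m\Big[f_{h_i}(\theta,h_{<i})-\max_af_a(\theta,h_{<i})\Big].$$

(d) The set $X$ is invariant under translation along $g$, and hence so is $\Gamma=X_\infty$. Every nonempty relatively open subset of $\Gamma$ contains a segment parallel to $g$. No difference $\gamma_h-\gamma_{h'}$ with $h\ne h'$ is constant on that segment.

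(e) Suppose that $h$ and $h'$ are tied. Then $\gamma_h(\theta)=\gamma_{h'}(\theta)$ on a nonempty open subset of $\Theta$. Shrink this subset until each maximum in (c) is attained at a fixed symbol. The equality is then a linear relation among logit differences.

The relation is nontrivial: the longest common prefix $u$ of $h$ and $h'$ contributes exactly $f_a(\theta,u)-f_{a'}(\theta,u)$ for two different symbols $a,a'$. By analyticity the relation holds on all of $\Theta$, contradicting independence. ∎

### A.6 Proof: Inconsistent Inference

*Proof of Theorem 3.* Fix $j\notin B$. Let $J=\mathcal H\setminus B$ if the family is tie-free, and $J=\{j\}$ otherwise. Take $A=|w|+\varepsilon+1$ and $K$ as in Section A.3; neither depends on $\eta$. Choose $L$ in (2) with distinct values and with its minimum at $j$.

Let the true coin be fair. The divergence from it to a coin of bias $p$ is $-\frac12\log(4p(1-p))$, which increases from $0$ to $\infty$ on $[\frac12,1)$. So there are distinct biases $p_h$, with $p_j=\frac12$, whose divergences are $L_h-L_j$. Adding a constant to the loss does not change FR-NGD. Part (a) now follows from Theorem 1.

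For (b), shift the surprisals by a constant so that the resulting bounded, piecewise constant loss $L(t)$ has mean $L$. By the strong law of large numbers, for large $\tau_0$ the event

$$\Big|\int_0^t\big(L(t')-L\big)\,dt'\Big|\le\frac\varepsilon4(\tau_0+t)\qquad\text{for all }t\ge0$$

has probability at least $1-\eta$. On this event, repeat the argument of Section A.3.

The velocity estimate in Step 1 uses only boundedness of the loss, so $|\dot x_B+L_B(t)|\le\varepsilon/4$. Inequality (7) becomes

$$|x_B-\tau w|\le R+1+\varepsilon t/2+\varepsilon\tau/4<\varepsilon\tau .$$

Step 2 is not needed. Since $J=\mathcal H\setminus B$, Lemma 4(iv) shows that no state satisfying (6) has $z\ge0$. Thus (6) holds at all times, and Lemma 4(i) gives $\rho_t(j)\le\eta e^{-\varepsilon t}$. ∎
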